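# Which Distributed Databases Make the Single-Letter Rate–Leakage–Distortion Bound Exact?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider several databases with finite-valued public and private attributes, and a user who combines their responses with side information to estimate a function of the public attributes. Yachongka and Chou gave a single-letter inner bound on the achievable communication rates, leakage rate, and distortion. They proved it exact when the databases and the side information are mutually independent. We determine how far this conclusion extends, assuming that some value of the side information is compatible with every value of the public attributes. The assumption holds, for instance, for every source without side information and for every full-support source. We prove that the bound is exact for all private attributes, functions, and distortion measures if and only if the public attributes, with duplicates removed, are conditionally independent given the side information. For a full-support source that violates this condition, no fixed multi-letter extension of the bound is exact for all such choices. If, in addition, there is no side information, a single choice defeats every extension at zero leakage. Finally, for two databases whose inputs are each uniform and independent of their finite-field sum and the side information, we find the lossless capacity region for computing the sum with arbitrary private attributes.

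## I. Introduction

A database that answers a query about its public attributes also discloses something about the private attributes correlated with them. When several databases answer separately, the disclosure depends on how their answers fit together.

Yachongka and Chou [1] studied the resulting trade-off among communication, leakage, and distortion. They derived a Berger–Tung-type [2] inner bound for arbitrary finite sources. For two or more databases, they proved it exact when the databases, including their private attributes, and the side information are mutually independent [1, Ths. 7 and 10].

In this paper, we ask for which joint laws of the public attributes and side information the inner bound is the capacity region, whatever is to be hidden and whatever is to be computed. Under a mild support condition on the side information, we give a necessary and sufficient condition.

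### A. Related Work

*1) Function Computation without Privacy Constraints:* Gastpar [3] found the rate-distortion region for sources that are conditionally independent given the side information. Sefidgaran and Tchamkerten [4] did the same for lossless computation. Körner and Marton [5] showed that linear codes beat random binning for the modulo-two sum of symmetric bits. Other failures of Berger–Tung coding are known for particular sources and distortion measures [6]–[8]. In the positive direction, Chen, Sun, and Xu [9] recently proved the bound tight at small distortions for two full-support sources under separate regular distortion measures.

*2) Function Computation with Privacy Constraints:* Inner and outer bounds for two encoders appear in [10], [11]. Chou and Kliewer [12] obtained a capacity region for independent inputs. Linear codes are used both to compute and to hide in [13], [14].

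*3) Most Related Literature:* Besides [1] and [3], the closest work is by Tsujino and Watanabe [15]. They classify the pairs of bits for which Slepian–Wolf coding is optimal for the modulo-two sum, without a leakage constraint. Our classification concerns any number of databases and any finite alphabets, and it quantifies over the function, the distortion measure, and the private attributes. To our knowledge, no earlier work shows that the inner bound fails for *every* source outside an explicit class.

### B. Main Challenges and Contributions

*1) Main Challenges:* Necessity requires beating every choice of auxiliary variables, however weak the dependence and whatever zeros the source law has. We first show that leakage and distortion can be designed so that a suitable weighted sum of them approximates the expectation of any continuous function of the decoder's posterior. Exactness therefore forces single-letter test channels to reproduce the entire law of the posterior produced by any two-letter test channels. We then build two-letter test channels that cannot be reproduced.

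Several ingredients are borrowed. The correspondence between decision problems and concave functions of the posterior goes back to Blackwell [16]. The use of randomness shared by the encoders and hidden from the decoder comes from private simultaneous messages [17], and the use of a common component for coordination from [7]. Theorem 3 uses a repetition device as in [18], [15], and a null-space argument as in the study of perfect privacy [19].

*2) Main Contributions:*

- Theorem 1 gives the capacity region when the distinct public attributes are conditionally independent given the side information, for arbitrary private attributes. Its converse adapts the argument of [3].
- Theorem 2, our main result, shows that under the support condition (6) these are the only sources for which the lossy inner bound is always exact.
- Theorem 3 shows that, for full-support sources outside this class, no fixed multi-letter extension repairs the bound.
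- Theorem 4 gives the lossless capacity region for Körner–Marton sources with arbitrary private attributes. Both bounds of [1] can be loose there.

Section II states the problem, Sections III and IV present the results, and Section V concludes. The proofs are in the appendices.

## II. Problem Statement

*Notation*: All random variables are finite-valued, and logarithms are in base 2. We write $[z]^+=\max\{z,0\}$, $R_{\mathcal A}=\sum_{i\in\mathcal A}R_i$, and $X_{\mathcal A}=(X_i)_{i\in\mathcal A}$. Relative entropy is denoted by $\mathbb D(\cdot\|\cdot)$.

We use the model of [1]. The databases (DBs) are indexed by $\mathcal I=[1:\kappa]$. The public attributes of DB $i$ are collected in $X_i$, all private attributes in $S$, and the side information is $Y$. Symbols of probability zero are deleted from the alphabets $\mathcal X_i$ and $\mathcal Y$. We write $X=X_{\mathcal I}$ and denote its support by $\mathcal X$. The $t$-th letter of $X^n$ is $X_{\mathcal I,t}$.

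The *source* is the law $P_{XY}$. A *task* consists of a channel $P_{S|XY}$, a function $f:\mathcal X\times\mathcal Y\to\mathcal F$ with $\mathcal F$ finite, and a distortion measure $d:\mathcal F\times\mathcal F\to[0,\infty)$. We set $F=f(X,Y)$. The sequence $(X^n,S^n,Y^n)$ is i.i.d.

**Definition 1.** In a scheme of length $n$, encoder $i$ maps $X_i^n$ and independent local randomness to $M_i\in\mathcal M_i$. The decoder maps $(M_{\mathcal I},Y^n)$ to $\hat F^n$. A tuple $(R,L,D)$, with $R=(R_i)_{i\in\mathcal I}$, is achievable if, for every $\delta>0$ and all large $n$, some scheme satisfies
$$\log|\mathcal M_i|\le n(R_i+\delta)\ \ \forall i,\qquad I(S^n;M_{\mathcal I}|Y^n)\le n(L+\delta),\qquad \frac1n\sum_{t=1}^n\mathbb E\,d(F_t,\hat F_t)\le D+\delta. \tag{1}$$
The capacity region $\mathcal R_D$ is the closure of the set of achievable tuples. The lossless region $\mathcal R$ of pairs $(R,L)$ is defined with $\mathbb P[\hat F^n\ne F^n]\le\delta$ in place of the last constraint.

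**Definition 2.** A *$k$-letter design* consists of a variable $Q$ independent of $(X^k,S^k,Y^k)$ and test channels $P_{U_i|X_i^kQ}$, $i\in\mathcal I$, used independently. It *supports* $R\in\mathbb R_+^\kappa$ if
$$kR_{\mathcal A}\ge I(X^k_{\mathcal A};U_{\mathcal A}|U_{\mathcal A^c},Y^k,Q),\qquad\forall\mathcal A\subseteq\mathcal I. \tag{2}$$
The region $\mathcal R_{\rm in}^{(k)}$ is the set of $(R,L,D)$ for which some $k$-letter design supports $R$ and satisfies, for some functions $g_t$,
$$kL\ge I(S^k;U_{\mathcal I}|Y^k,Q),\qquad kD\ge\sum_{t=1}^k\mathbb E\,d\big(F_t,g_t(U_{\mathcal I},Y^k,Q)\big). \tag{3}$$
We write $\mathcal R_{\rm in}=\mathcal R_{\rm in}^{(1)}$. In (2), replacing $X^k_{\mathcal A}$ by $X^k$ does not change the right-hand side.

We use two achievability results from [1]. First, $\mathcal R_{\rm in}\subseteq\mathcal R_D$ [1, Th. 8]. Applied to blocks of $k$ letters, this gives $\mathcal R_{\rm in}^{(k)}\subseteq\mathcal R_D$. Second, $(R,L)\in\mathcal R$ whenever a single-letter design supports $R$, meets the leakage constraint in (3), and satisfies $H(F|U_{\mathcal I},Y,Q)=0$ [1, Th. 5].

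## III. Exactness of the Inner Bound

**Definition 3.** DBs $i$ and $j$ are *duplicates* if $H(X_i|X_j)=H(X_j|X_i)=0$. Let $\mathcal G_1,\dots,\mathcal G_\nu$ be the classes of duplicates, and let $\bar X_j$ be the public attribute of one member of $\mathcal G_j$. The source is *decomposable* if $\bar X_1,\dots,\bar X_\nu$ are mutually independent given $Y$.

### A. Decomposable Sources

**Theorem 1** (Capacity region). *For a decomposable source and any task, $\mathcal R_D=\mathcal R_{\rm in}$. This region is the union, over the laws $P_QP_{XSY}\prod_{j=1}^\nu P_{V_j|\bar X_jQ}$ and the functions $g$, of the sets of nonnegative tuples satisfying*
$$R_{\mathcal G_j}\ge I(\bar X_j;V_j|Y,Q)\ \ \forall j,\qquad L\ge I(S;V_{[1:\nu]}|Y,Q), \tag{4}$$
$$D\ge\mathbb E\,d\big(F,g(V_{[1:\nu]},Y,Q)\big). \tag{5}$$
*The lossless region $\mathcal R$ is given by (4) with $H(F|V_{[1:\nu]},Y,Q)=0$.*

*Proof.* See Appendix B. ∎

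Theorem 1 contains [1, Ths. 7 and 10] and places no condition on the private attributes.

### B. All Other Sources

We impose the following support condition on the side information:
$$\text{there is a } y_0\in\mathcal Y\text{ such that } P_{Y|X}(y_0|x)>0\text{ for all }x\in\mathcal X. \tag{6}$$
It does not restrict $P_X$. It holds when $Y$ is constant or independent of $X$, when $P_{XY}$ has full support, and when $Y$ is erased with positive probability independently of $X$.

Let $S_\varepsilon$ equal $X$ with probability $\varepsilon$ and an erasure symbol otherwise, the choice being independent of $(X,Y)$. Taking $S=S_\varepsilon$ means that a random fraction $\varepsilon$ of the records is sensitive.

**Theorem 2** (Necessary and sufficient condition). *Assume (6). Then $\mathcal R_{\rm in}=\mathcal R_D$ for every task if and only if the source is decomposable. If it is not decomposable, there exist $f$, $d$, and $\varepsilon_0>0$ such that $\mathcal R_{\rm in}^{(2)}\not\subseteq\mathcal R_{\rm in}$ for $S=S_\varepsilon$ and all $0<\varepsilon<\varepsilon_0$.*

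*Proof.* Sufficiency is Theorem 1. For necessity, we exhibit a two-letter design whose rates and posterior law cannot be matched with one letter. See Appendix C. ∎

**Example 1.** Without side information, the inner bound is exact for every task precisely when the distinct public attributes are mutually independent. Thus it fails for some task in each of the following cases:

- $X_1$ and $X_2$ are dependent bits that are neither equal nor complementary.
- $X_2$ is a nonconstant, noninvertible function of $X_1$.
- $X_1$ and $X_2$ are independent uniform bits and $X_3=X_1\oplus X_2$.

**Example 2.** Condition (6) cannot simply be dropped. Let $Y$ be a uniform bit. Let $X_1=X_2$ be a uniform bit when $Y=0$, and let $(X_1,X_2)=(2,0)$ when $Y=1$. This source is not decomposable.

Giving $X_1$ to both encoders yields an outer bound, described by Theorem 1 with one test channel $P_{V|X_1Q}$. Its behavior at $x_1=2$ is irrelevant, because $X$ is deterministic when $Y=1$. We may therefore take it to depend only on $X_1 \bmod 2=X_2$. Either of the original encoders can then generate $V$, and time-sharing gives $\mathcal R_{\rm in}=\mathcal R_D$ for every task.

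## IV. Conditionally Dependent Databases

### A. Multi-Letter Extensions

**Theorem 3** (No finite extension suffices). *Suppose that $P_{XY}$ is positive on $\mathcal X_1\times\dots\times\mathcal X_\kappa\times\mathcal Y$ and that $X_1,\dots,X_\kappa$ are not mutually independent given $Y$.*

(a) *For every $k$, there is a task for which $\mathcal R_D$ is strictly larger than the closed convex hull of $\bigcup_{j\le k}\mathcal R_{\rm in}^{(j)}$.*

(b) *If $Y$ is constant, there are a task and numbers $D_1<D_0$ such that $((1,\dots,1),0,D_1)\in\mathcal R_D$, whereas every point of $\bigcup_{k\ge1}\mathcal R_{\rm in}^{(k)}$ with $L=0$ has $D\ge D_0$.*

*Proof.* See Appendix D. ∎

### B. Lossless Sum Computation

**Theorem 4** (Capacity region). *Let $\kappa=2$, let $X_1,X_2$ take values in a finite field $\mathbb F$, and let $F=X_1+X_2$. Suppose that $X_1$ is uniform and independent of $(F,Y)$. For every $P_{S|XY}$, the region $\mathcal R$ is the set of $(R_1,R_2,L)$ with*
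$$\min\{R_1,R_2\}\ge H(F|Y),\qquad L\ge I(S;F|Y)+\big[H(F|Y)-H(X_1|F,S,Y)\big]^+ .$$

*Proof.* See Appendix E. ∎

**Example 3.** Take $\mathbb F=\mathbb F_2$, $Y$ constant, $0<H(F)<1$, and $S=X_1$. The minimum leakage rate is $H(F)$.

The inner bound [1, Th. 5] gives $1$. Indeed, the support of a single-letter posterior is a rectangle, and $F$ is constant only on one-point rectangles. The outer bound [1, Th. 6] gives $0$, since it admits an independent uniform bit $U_1$ together with $U_2=F\oplus U_1$.

## V. Concluding Remarks

Under (6), we identified all sources for which the lossy inner bound of [1] is exact for every task. The distortion measure in Theorem 2 depends on the source and comes from a separation argument. The theorem therefore does not decide exactness for a prescribed measure, such as Hamming distortion, or for lossless computation. We also leave open the classification when (6) fails, and the capacity region of a general non-decomposable source.

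## Appendix A: Posterior Profiles

Given a $k$-letter design, let $T$ be uniform on $[1:k]$ and independent of everything else. Define the random posterior
$$\Pi(x)=\mathbb P[X_{\mathcal I,T}=x\mid U_{\mathcal I},Y^k,Q,T],$$
which lies in the simplex $\Delta$ of distributions on $\mathcal X$. The *profile* of the design is the law of $(Y_T,\Pi)$, and it has finite support. A *test function* is a continuous map $\varphi:\mathcal Y\times\Delta\to\mathbb R$. We abbreviate $\mathbb E\,\varphi(Y_T,\Pi)$ to $\mathbb E\varphi$.

**Lemma 1.** *Fix test functions $\varphi_1,\dots,\varphi_r$. The set $\mathcal K$ of vectors $(R,\mathbb E\varphi_1,\dots,\mathbb E\varphi_r)$, over single-letter designs and the rates they support, is closed and convex. Also, $\mathcal R_{\rm in}$ is closed for every task.*

*Proof.* Associate with a design the vector formed by the right-hand sides of (2) and the numbers $\mathbb E\varphi_l$. The set of these vectors is the convex hull of those obtained with $Q$ constant.

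Let $Q$ be constant. The right-hand side of (2) equals $H(X|U_{\mathcal A^c},Y)-H(X|U_{\mathcal I},Y)$. Fix all test channels but the $i$-th. Each of these entropies, and each $\mathbb E\varphi_l$, is then either constant or an average over $u_i$ of a continuous function of $P_{X_i|U_i=u_i}$. The support lemma [20, Appx. C] preserves these averages and $P_{X_i}$ with an alphabet for $U_i$ whose size does not depend on the design.

After doing this for each $i$, we see that the vectors with $Q$ constant form a continuous image of a compact set. Their convex hull is compact, so $\mathcal K$ is closed and convex.

For the last claim, the leakage equals $H(S|Y)-\mathbb E\,H\big(\sum_x\Pi(x)P_{S|XY}(\cdot|x,Y)\big)$. The least distortion equals $\mathbb E\min_z\sum_x\Pi(x)\,d(f(x,Y),z)$. Both are expectations of test functions. ∎

The next lemma converts a test function into a task.

**Lemma 2.** *Let an $N$-letter design support $R^*$, and let $\mathbb E^*$ denote expectation under its profile. Suppose that, for some $\lambda\in\mathbb R_+^\kappa$, $\gamma>0$, and test function $\varphi$,*
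$$\lambda\cdot R+\mathbb E\varphi\ \ge\ \lambda\cdot R^*+\mathbb E^*\varphi+4\gamma \tag{7}$$
*for every design of length at most $k$ and every $R$ it supports. Then there are $f$, $d$, and $\varepsilon_0>0$ with the following property. For $S=S_\varepsilon$ and $0<\varepsilon<\varepsilon_0$, some point of $\mathcal R_{\rm in}^{(N)}$ lies outside the closed convex hull of $\bigcup_{j\le k}\mathcal R_{\rm in}^{(j)}$.*

*Proof.*

*Step 1: The distortion measure.* Approximate each $\varphi(y,\cdot)$ within $\gamma/2$ on $\Delta$ by a polynomial $\tilde\varphi(y,\cdot)$. The Hessian of the entropy $H(\pi)$ is $-(\log e)\,\mathrm{diag}(1/\pi(x))\preceq-\mathrm{Id}$. Hence $\tilde\varphi(y,\pi)+cH(\pi)$ is concave in $\pi$ for all $y$ when $c>0$ is large enough.

A continuous concave function on $\Delta$ is the infimum of its affine majorants. By compactness, finitely many of them suffice to within $\gamma/2$. We obtain a finite set $\mathcal Z$ and numbers $\ell(x,y,z)$ with
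$$\Big|\min_{z\in\mathcal Z}\sum_x\pi(x)\ell(x,y,z)-\varphi(y,\pi)-cH(\pi)\Big|\le\gamma\qquad\forall (y,\pi). \tag{8}$$
Adding one constant to both $\varphi$ and $\ell$, we may assume that $\ell\ge0$.

Take a finite set $\mathcal F\supseteq\mathcal X\times\mathcal Y$ with a surjection $\sigma:\mathcal F\to\mathcal Z$. Set $f(x,y)=(x,y)$ and $d((x,y),z)=\ell(x,y,\sigma(z))$, with $d=0$ for all other first arguments. By (8), the least distortion of any design is within $\gamma$ of $\mathbb E\varphi+c\,\mathbb EH(\Pi)$.

*Step 2: The leakage.* For a $j$-letter design, let
$$\iota=\frac1j\sum_{t=1}^jI(X_{\mathcal I,t};U_{\mathcal I}|Y^j,Q)=H(X|Y)-\mathbb EH(\Pi).$$
With $S=S_\varepsilon$, we have
$$\varepsilon\iota\overset{(a)}\le\frac1jI(S^j;U_{\mathcal I}|Y^j,Q)\overset{(b)}\le\varepsilon\iota+j^2\varepsilon^2\log|\mathcal X|. \tag{9}$$
Here (a) holds because the letters $S_t$ are independent given $(Y^j,Q)$, and because $I(S_t;U_{\mathcal I}|Y^j,Q)=\varepsilon I(X_{\mathcal I,t};U_{\mathcal I}|Y^j,Q)$. For (b), condition on the set of unerased positions. It equals a given singleton with probability at most $\varepsilon$. It has two or more elements with probability at most $j^2\varepsilon^2$, and then the information is at most $j\log|\mathcal X|$.

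*Step 3: Comparison.* Let $\Gamma=\lambda\cdot R^*+\mathbb E^*\varphi+cH(X|Y)$. In the functional $\lambda\cdot R+(c/\varepsilon)L+D$, the terms $c\,\mathbb EH(\Pi)$ from Steps 1 and 2 cancel. By (7)–(9), the functional is at least $\Gamma+3\gamma$ on $\mathcal R_{\rm in}^{(j)}$ for every $j\le k$. The $N$-letter design gives a point where it is at most $\Gamma+\gamma+cN^2\varepsilon\log|\mathcal X|$. This is below $\Gamma+2\gamma$ for small $\varepsilon$. ∎

**Lemma 3.** *Let a design support $R^*$. Suppose that no single-letter design both supports $R^*$ and has the same profile. Then (7) holds with $k=1$ for some $\lambda\in\mathbb R_+^\kappa$, $\gamma>0$, and test function $\varphi$.*

*Proof.* Let $\Sigma$ be the support of the given profile. Choose a nonnegative test function that vanishes exactly on $\Sigma$. For each point of $\Sigma$, also choose a test function equal to $1$ at that point and $0$ on the rest of $\Sigma$. A profile equals the given one if and only if these finitely many functions have the same expectations under both.

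The vector formed by $R^*$ and these expectations therefore lies outside the closed convex set $\mathcal K$ of Lemma 1. Strict separation gives (7), with $\varphi$ a linear combination of the chosen functions. We have $\lambda\ge0$ because $\mathcal K$ is preserved when rates are increased. ∎

## Appendix B: Proof of Theorem 1

Let $\mathcal R^\star$ be the region defined by (4) and (5). For a law as in the theorem, the pairs $(\bar X_j,V_j)$ are mutually independent given $(Y,Q)$.

*Achievability*: Take a point of $\mathcal R^\star$ and put $I_j=I(\bar X_j;V_j|Y,Q)$. Choose indices $J_j\in\mathcal G_j$, independent of each other and of everything else, with $\mathbb P[J_j=i]\,I_j\le R_i$ for all $i\in\mathcal G_j$. Append them to $Q$. For $i\in\mathcal G_j$, let $U_i=V_j$ if $J_j=i$, and let $U_i$ be constant otherwise.

The leakage and distortion are unchanged. The right-hand side of (2) is $\sum_j\mathbb P[J_j\in\mathcal A]\,I_j\le R_{\mathcal A}$. Hence $\mathcal R^\star\subseteq\mathcal R_{\rm in}$. Conversely, taking $V_j=U_{\mathcal G_j}$ and $\mathcal A=\mathcal G_j$ in (2) shows that $\mathcal R_{\rm in}\subseteq\mathcal R^\star$. Thus $\mathcal R^\star=\mathcal R_{\rm in}\subseteq\mathcal R_D$.

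*Converse*: Take a scheme satisfying (1). Let $T$ be an independent uniform time index, and define $V_j=M_{\mathcal G_j}$ and $Q=(T,Y^{n\setminus T})$, where $Y^{n\setminus T}$ omits the $T$-th letter. Then $Q$ is independent of $(X_{\mathcal I,T},S_T,Y_T)$.

Given $Q$ and this triple, the sequences $\bar X_j^{n\setminus T}$ are mutually independent, with laws that depend only on $Q$. Since $V_j$ is generated from $\bar X_j^n$ and local randomness, the joint law factors as the theorem requires. Moreover,
$$n(R_{\mathcal G_j}+\kappa\delta)\ge I(\bar X_j^n;V_j|Y^n)\overset{(a)}\ge\sum_tI(\bar X_{j,t};V_j|Y^n)=nI(\bar X_{j,T};V_j|Y_T,Q),$$
$$n(L+\delta)\ge I(S^n;V_{[1:\nu]}|Y^n)\overset{(b)}\ge\sum_tI(S_t;V_{[1:\nu]}|Y^n)=nI(S_T;V_{[1:\nu]}|Y_T,Q),$$
where (a) and (b) hold because different letters are independent given $Y^n$. Also, $\hat F_T$ is a function of $(V_{[1:\nu]},Y_T,Q)$. Letting $\delta\downarrow0$ and using Lemma 1 gives $\mathcal R_D\subseteq\mathcal R^\star$.

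*Lossless case*: If $(R,L)\in\mathcal R$, then $(R,L,0)\in\mathcal R_D=\mathcal R^\star$ under Hamming distortion. This yields (4) with $H(F|V_{[1:\nu]},Y,Q)=0$. Achievability follows from the construction above and [1, Th. 5]. ∎

## Appendix C: Proof of Theorem 2

### A. Reduction to a Minimal Dependent Set

Suppose that the source is not decomposable. Among representatives of the classes of duplicates, choose a minimal set $\mathcal J$ whose attributes are not mutually independent given $Y$. Relabel it as $\mathcal J=[1:m]$. Then $m\ge2$, no $X_i$ with $i\in\mathcal J$ is constant, and any $m-1$ of them are independent given $Y$.

Let $\mathcal X_{\mathcal J}$ be the support of $X_{\mathcal J}$. By (6), the distribution $p=P_{X|Y=y_0}$ is positive on $\mathcal X$.

We will construct a two-letter design in which $Q$ and all $U_i$ with $i\notin\mathcal J$ are constant. It will support a vector $R^*$ with $R_i^*=0$ for $i\notin\mathcal J$. Unless stated otherwise, $R_i^*=\log|\mathcal X|$ for $i\in\mathcal J$. Say that a single-letter design *matches* it if it supports $R^*$ and has the same profile. By Lemmas 2 and 3, it suffices to show that there is no match.

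For a match, (2) with $\mathcal A=\mathcal J^c$ gives $I(X;U_{\mathcal J^c}|U_{\mathcal J},Y,Q)=0$. Hence its posterior is determined by $(U_{\mathcal J},Y,Q)$.

Define the observation $O=(U_{\mathcal J},Q)$ for a match, and $O=(U_{\mathcal J},T,Y_{3-T})$ for the two-letter design. In both cases, $(X_{\mathcal I,T},Y_T,O)$ has a law of the form $P_{XY}(x,y)W(o|x_{\mathcal J})$, and $\Pi$ is the posterior given $(O,Y_T)$.

On the event $Y_T=y_0$, the ratio $\Lambda(x)=\Pi(x)/p(x)$ equals $W(O|x_{\mathcal J})/P_{O|Y_T}(O|y_0)$. Consequently,
$$\mathbb D\big(W(\cdot|x_{\mathcal J})\,\|\,W(\cdot|x'_{\mathcal J})\big)=\mathbb E\Big[\Lambda(x)\log\frac{\Lambda(x)}{\Lambda(x')}\,\Big|\,Y_T=y_0\Big]. \tag{10}$$
Thus the profile determines these divergences, which we regard as a function on $\mathcal X_{\mathcal J}\times\mathcal X_{\mathcal J}$.

Call a function on $\mathcal X_{\mathcal J}\times\mathcal X_{\mathcal J}$ *separable* if it has the form $\sum_{i\in\mathcal J}e_i(x_i,x_i')$, with real-valued $e_i$ satisfying $e_i(s,s)=0$. For a match, $W$ is a product channel given $Q$. Its divergence function is therefore separable whenever it is finite.

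### B. A Two-Letter Design

**Lemma 4.** *For every $a\in\mathcal X_{\mathcal J}$, there is a two-letter design of the above form whose divergence function is finite and equals a separable function plus a function $e$ with the following properties, for some $\tau>0$:*

(i) *$e(x,x')=\tau\,\mathbb 1\{x=a\}$ whenever $x'\ne a$;*

(ii) *$e(x,a)\ge0$ whenever $x_i=a_i$ for some $i\in\mathcal J$.*

*Proof.* Call $b\in\prod_{i\in\mathcal J}\mathcal X_i$ a *witness* if $P_{X_{\mathcal J}|Y}(b|y)\ne\prod_iP_{X_i|Y}(b_i|y)$ for some $y$. A witness exists. Any $m-1$ of the indicators $\mathbb 1\{X_i=b_i\}$ are independent given $Y$. Hence all $m$ are independent given $Y$ exactly when $b$ is not a witness.

Let $b=a$ if $a$ is a witness, and let $b$ be any witness otherwise. With independent Bernoulli$(1/4)$ bits $N_i$, set
$$U_i=\mathbb 1\{X_{i,1}=a_i,\ X_{i,2}=b_i\}\oplus N_i,\qquad i\in\mathcal J.$$
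The variable $C=(T,Y_{3-T})$ is independent of $X_{\mathcal I,T}$. Let $W_{x,c}$ be the law of $U_{\mathcal J}$ given $X_{\mathcal J,T}=x$ and $C=c$. It has full support, and any $m-1$ of its coordinates are independent. Its $i$-th marginal depends only on $(x_i,c)$, and we denote it by $W^i_{x_i,c}$.

Suppose first that $T=1$. If $x\ne a$, some $U_i$ equals $N_i$, so $W_{x,c}$ is a product law. If $x=a$, then $U_i=\mathbb 1\{X_{i,2}=b_i\}\oplus N_i$ for all $i$. Since $b$ is a witness and the noise channel is invertible, $W_{a,c}$ is not a product law for some $c$.

Suppose next that $T=2$. If $b=a$, the same argument applies. If $b\ne a$, then $a$ is not a witness, so $W_{x,c}$ is a product law for every $x$.

Hence $W_{x,c}$ is a product law for all $c$ when $x\neq a$, and
$$\tau\triangleq\sum_cP_C(c)\,\mathbb D\Big(W_{a,c}\,\Big\|\,\prod_iW^i_{a_i,c}\Big)>0.$$
Define
$$e(x,x')=\sum_cP_C(c)\Big[\mathbb D(W_{x,c}\|W_{x',c})-\sum_i\mathbb D(W^i_{x_i,c}\|W^i_{x'_i,c})\Big].$$
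This is the divergence function minus a separable function.

Property (i) follows from the identity $\mathbb D(\mu\|\prod_i\nu_i)=\mathbb D(\mu\|\prod_i\mu_i)+\sum_i\mathbb D(\mu_i\|\nu_i)$, where the $\mu_i$ are the marginals of $\mu$. For (ii), discard the coordinate $U_i$. The remaining coordinates are independent under both laws, and the $i$-th summand is zero. The data processing inequality gives the claim. ∎

If this design has a match, then $e$ is separable by (10). We rule this out in the first two of the following three cases.

### C. Case 1: $m=2$ and the Support Has a Corner

A *corner* consists of three points $a=(a_1,a_2)$, $a'=(a_1,s_2)$, and $a''=(s_1,a_2)$ of $\mathcal X_{\mathcal J}$, with $s_1\ne a_1$ and $s_2\neq a_2$. Apply Lemma 4 to $a$. Separability would give
$$e(a',a'')=e_1(a_1,s_1)+e_2(s_2,a_2)=e(a,a'')+e(a',a).$$
By (i) and (ii), the left-hand side is $0$ and the right-hand side is at least $\tau$. Hence there is no match.

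### D. Case 2: $m\ge3$

Order the alphabet sizes $n_i=|\mathcal X_i|$ so that $n_1\ge\dots\ge n_m\ge2$. Given $Y=y_0$, the variables $X_1,\dots,X_{m-1}$ are independent and take all their values. Therefore,
$$|\mathcal X_{\mathcal J}|\ge\prod_{i<m}n_i\ge1+\sum_{i<m}(n_i-1)+(n_1-1)(n_2-1)\ge1+\sum_{i\le m}(n_i-1). \tag{11}$$
The last expression bounds the dimension of the space of functions $x\mapsto\sum_ih_i(x_i)$ on $\mathcal X_{\mathcal J}$.

Suppose that some inequality in (11) is strict. Then some indicator $\mathbb 1\{x=a\}$ lies outside this space. Apply Lemma 4 to this $a$ and fix $x'\ne a$. By (i), $e(\cdot,x')$ is a nonzero multiple of that indicator, so $e$ is not separable.

Otherwise, equality in the second step forces $m=3$, and equality in the third forces $n_1=n_2=n_3=2$. Then $|\mathcal X_{\mathcal J}|=4$, and each pair of coordinates takes all four values. After relabeling, $\mathcal X_{\mathcal J}=\{000,011,101,110\}$. Apply Lemma 4 to $a=000$. Separability would give
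$$e(000,110)+e(110,000)=\sum_{i=1}^2\big[e_i(0,1)+e_i(1,0)\big]=e(011,101)+e(101,011).$$
The left-hand side is at least $\tau$ and the right-hand side is $0$. Again there is no match.

### E. Case 3: $m=2$ and the Support Has No Corner

Here we use the rate constraint. The two DBs are not duplicates. After exchanging them if necessary, some value $s$ of $X_2$ occurs with a set $\mathcal L$ of at least two values of $X_1$. Since there is no corner, the values in $\mathcal L$ occur only with $s$.

Thus $\{X_1\in\mathcal L\}$ and $\{X_2=s\}$ are the same event $\Omega$, which both encoders observe. We have $0<p(\Omega)<1$ because $X_2$ is not constant.

*Step 1: The design.* If both letters lie in $\Omega$, let $U_1=(X_{1,1},X_{1,2})$ and $U_2=1$. Otherwise, let $U_1$ be a blank symbol and $U_2=0$. This design supports $R^*$ with $R_2^*=\log|\mathcal X|$ and
$$R_1^*=\tfrac12H(U_1|U_2,Y^2)=\mathbb P[\Omega]^2\,H(X_1|Y,\Omega).$$
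Given $X_{2,T}\ne s$, the outputs are constant. Given $X_{2,T}=s$, they reveal $X_{1,T}$ if the other letter lies in $\Omega$, and they reveal nothing about the $T$-th letter otherwise. Hence
$$I(X_{\mathcal I,T};O|X_{2,T},Y_T)=R_1^*. \tag{12}$$
The left-hand side of (12) is determined by the profile.

When $Y_T=y_0$, every posterior of this design is of one of two kinds.

- A posterior of the *first kind* is concentrated on $\{x:x_1=l\}$ for a single $l\in\mathcal L$.
- A posterior of the *second kind* is $\pi_\beta(x)\propto p(x)\big(\beta\,\mathbb 1\{x\in\Omega\}+\mathbb 1\{x\notin\Omega\}\big)$, where $\beta=1-\mathbb P[\Omega|Y=y]$ for the side information $y$ of the other letter.

The value $\beta_0=1-p(\Omega)\in(0,1)$ occurs with positive probability.

*Step 2: A consequence of the rate constraint.* Suppose that there is a match. Then
$$
\begin{aligned}
R_1^*&\overset{(a)}\ge I(X;U_1|U_2,Y,Q)\\
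&=I(X_2;U_1|U_2,Y,Q)+I(X;U_1|X_2,U_2,Y,Q)\\
&\overset{(b)}=I(X_2;U_1|U_2,Y,Q)+R_1^*,
\end{aligned}
$$
where (a) follows from (2) with $\mathcal A=\mathcal I\setminus\{2\}$, and (b) follows from (12) and $I(X;U_2|X_2,Y,Q)=0$. Thus $U_1$ and $X_2$ are independent given $(U_2,Y,Q)$.

*Step 3: The contradiction.* Choose $(q,u_1,u_2)$ of positive probability whose posterior at $y_0$ is $\pi_{\beta_0}$. Write $v_i(u|x_i)=P_{U_i|X_iQ}(u|x_i,q)$. Since $\pi_{\beta_0}$ has full support, $v_2(u_2|\cdot)$ is positive.

Let $u_1'$ be any output with $v_1(u_1'|\cdot)\not\equiv0$. By Step 2, the posterior given $(q,u_1',u_2,y_0)$ has the same $X_2$-marginal as $\pi_{\beta_0}$. It is therefore of the second kind. Since $\pi_\beta(\Omega)$ is strictly increasing in $\beta$, it equals $\pi_{\beta_0}$.

It follows that every $v_1(u_1'|\cdot)$ is proportional to $v_1(u_1|\cdot)$. These functions sum to one, so each is constant.

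Given $Q=q$ and $Y=y_0$, every posterior is thus proportional to $p(x)v_2(u_2'|x_2)$ for some $u_2'$. It cannot be of the first kind, because $|\mathcal L|\ge2$. So it is of the second kind. Fixing $s'\ne s$, we obtain $v_2(u_2'|s)\le v_2(u_2'|s')$ for all $u_2'$, with strict inequality for $u_2'=u_2$. Summing over $u_2'$ gives $1<1$.

Hence there is no match in any of the three cases, which proves the theorem. ∎

## Appendix D: Proof of Theorem 3

### A. Part (a)

For some $y^*$, the function $\log P_{X|Y}(\cdot|y^*)$ is not a sum of functions of single coordinates. Hence one of its mixed second differences is nonzero. This gives four points $x^{00},x^{01},x^{10},x^{11}$ that form a rectangle in two coordinates and agree elsewhere. We label them so that
$$\varrho\triangleq\frac{P_{X|Y}(x^{01}|y^*)\,P_{X|Y}(x^{10}|y^*)}{P_{X|Y}(x^{00}|y^*)\,P_{X|Y}(x^{11}|y^*)}<1.$$
Let $\theta=\min_{x,y}P_{X|Y}(x|y)>0$, and define
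$$\varphi(y,\pi)=-\big[\theta^{2k}\pi(x^{00})\pi(x^{11})-\pi(x^{01})\pi(x^{10})\big]^+.$$

Consider a design of length $j\le k$, and condition on $(u_{\mathcal I},y^j,q,t)$. Every sequence $x^j$ has probability between $\theta^k$ and $1$ given $y^j$. So, up to normalization, the posterior lies between $\theta^kw(x)$ and $w(x)$, where
$$w(x)=\prod_{i\in\mathcal I}\ \sum_{x_i^j:\,x_{i,t}=x_i}P_{U_i|X_i^jQ}(u_i|x_i^j,q).$$
Since $w(x^{00})w(x^{11})=w(x^{01})w(x^{10})$, we obtain $\mathbb E\varphi=0$.

Now choose $N$ with $\varrho^N<\theta^{2k}$, and let $U_i=\mathbb 1\{X_{i,1}=\dots=X_{i,N}\}$. With positive probability, all $U_i$ equal $1$ and all $Y_t$ equal $y^*$. The posterior is then proportional to $P_{X|Y}(\cdot|y^*)^N$, and $\varphi$ is negative there. Since $\varphi\le0$ everywhere, $\mathbb E^*\varphi<0$. Lemma 2 with $\lambda=0$ completes the proof. ∎

### B. Linear Hashing

We need the following standard form of linear binning and privacy amplification; cf. [5], [21].

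**Lemma 5.** *Let $(A^n,B^n)$ be i.i.d., with $A$ taking values in $\mathbb F$. Fix $\rho>0$, and let $G$ be a uniformly random matrix over $\mathbb F$ with $n$ columns and $\lceil n\rho/\log|\mathbb F|\rceil$ rows.*

(i) *If $\rho>H(A|B)$, then $A^n$ can be decoded from $(GA^n,B^n)$ with an error probability whose mean over $G$ vanishes.*

(ii) *The quantity $n\min\{\rho,H(A|B)\}+\log|\mathbb F|-H(GA^n|B^n)$ is nonnegative for each fixed $G$, and its mean over $G$ is $o(n)$.*

*Proof.* Two distinct vectors have the same image with probability at most $2^{-n\rho}$. A union bound over the conditionally typical set gives (i).

In (ii), nonnegativity follows from the two trivial upper bounds on $H(GA^n|B^n)$. By Jensen's inequality,
$$\mathbb E_G\,H(GA^n|B^n)\ge-\mathbb E\log\big(P(A^n|B^n)+2^{-n\rho}\big)\ge\mathbb E\min\{-\log P(A^n|B^n),\,n\rho\}-1.$$
The law of large numbers completes the proof. ∎

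By Markov's inequality, one sequence of matrices meets any finite number of these requirements simultaneously.

### C. Part (b)

*Step 1: The task.* Let $\mathcal J=[1:m]$ be a minimal dependent set. Choose $a$ with $P_{X_{\mathcal J}}(a)\ne\prod_{i\in\mathcal J}P_{X_i}(a_i)$, and put
$$\alpha_i(x_i)=\mathbb 1\{x_i=a_i\}-P_{X_i}(a_i),\qquad \zeta(x)=\prod_{i\in\mathcal J}\alpha_i(x_i).$$
By minimality, $r\triangleq\mathbb E\zeta(X)=P_{X_{\mathcal J}}(a)-\prod_iP_{X_i}(a_i)\ne0$. By full support, $\zeta$ is not a function of any single coordinate.

For $i\in\mathcal J$, let encoder $i$ generate a bit $B_i$ with $\mathbb E[(-1)^{B_i}|X_i]=\alpha_i(X_i)$. Set $Z=B_1\oplus\dots\oplus B_m$. Then $\mathbb E[(-1)^Z|X]=\zeta(X)$, so $H(Z)<1$. The sum of any nonempty proper subset of the $B_i$ is unbiased. Hence $(B_1,\dots,B_{m-1})$ is uniform and independent of $Z$.

Let $h_1,\dots,h_K$ be a basis, with $|h_j|\le1$, of the orthogonal complement of $\{1,\zeta\}$ in $L^2(P_X)$. Let $S=(J,E)$, where $J$ is uniform on $[1:K]$ and independent of $X$, and
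$$\mathbb P[E=\pm1\mid X=x,J=j]=\tfrac12\big(1\pm\eta h_j(x)\big).$$
By orthogonality, $S$ is uniform and independent of $Z$. As $\eta\to0$, we have $H(B_i|B_{[1:i-1]},Z,S)\to1$ for each $i<m$. Fix $\eta\in(0,1)$ and $\rho$ such that
$$H(Z)<\rho<\min_{i<m}H(B_i|B_{[1:i-1]},Z,S).$$
Finally, let $f(x)=x$ and $d(x,z)=2-\sigma(z)(\zeta(x)-r)$, where $\sigma$ maps $\mathcal X$ onto $\{-1,1\}$.

*Step 2: Designs with zero leakage.* Suppose that a function $h$ satisfies $\mathbb E[h(X_i)|S]=0$. Then $h(X_i)$ has mean zero and is orthogonal to every $h_j$. It is therefore a multiple of $\zeta-r$, and so it vanishes. Thus the map $h\mapsto\mathbb E[h(X_i)|S]$ is injective. The same holds for its tensor power $h\mapsto\mathbb E[h(X_i^k)|S^k]$.

Let a $k$-letter design have $I(S^k;U_{\mathcal I}|Q)=0$. Apply injectivity to $h(x_i^k)=P(u_i|x_i^k,q)-P(u_i|q)$. This shows that no test channel depends on its source input. Every reconstruction is then independent of $X^k$ and has distortion $D_0\triangleq2$.

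*Step 3: A scheme with zero leakage rate.* Each encoder $i\in\mathcal J$ sends $M_i=GB_i^n$, with $G$ as in Lemma 5 over $\mathbb F_2$. The other encoders are silent. The decoder adds the messages, recovers $Z^n$, and outputs symbols with $\sigma(\hat F_t)=(-1)^{Z_t}$. The distortion tends to $D_1\triangleq2-\mathrm{Var}[\zeta(X)]<2$. Moreover,
$$I(S^n;M_{\mathcal J})\overset{(a)}\le I(S^n;M_{[1:m-1]}|Z^n)\le\sum_{i<m}\Big(\lceil n\rho\rceil-H(M_i|B^n_{[1:i-1]},Z^n,S^n)\Big)\overset{(b)}=o(n),$$
where (a) holds because $M_m$ is a function of $(M_{[1:m-1]},Z^n)$ and $S^n$ is independent of $Z^n$, and (b) is Lemma 5(ii). All rates are below one bit. ∎

## Appendix E: Proof of Theorem 4

*Achievability*: Take $G$ from Lemma 5 with $\rho=H(F|Y)+\delta$, and let $M_i=GX_i^n$. The decoder recovers $F^n$ from $Y^n$ and $M_1+M_2=GF^n$. Since $M_2$ is a function of $(M_1,F^n)$,
$$
\begin{aligned}
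I(S^n;M_1,M_2|Y^n)&\le nI(S;F|Y)+H(M_1)-H(M_1|F^n,S^n,Y^n)\\
&\le nI(S;F|Y)+n\big[\rho-H(X_1|F,S,Y)\big]^++o(n),
\end{aligned}
$$
where the last step is Lemma 5(ii). Let $\delta\downarrow0$.

*Converse*: By Fano's inequality, $H(F^n|M_1,M_2,Y^n)\le n\delta'$, where $\delta'=\delta\log|\mathbb F|+1/n$. Note that $X_2=F-X_1$ is also uniform and independent of $(F,Y)$.

*Analysis of Communication Rate*: We have
$$\log|\mathcal M_1|\ge I(X_1^n;M_1)\overset{(a)}\ge I(X_1^n;M_1|X_2^n,Y^n)\overset{(b)}=I(F^n;M_1,M_2|X_2^n,Y^n)\ge nH(F|Y)-n\delta', \tag{13}$$
where (a) follows from the Markov chain $M_1-X_1^n-(X_2^n,Y^n)$, and (b) holds because $M_2$ is generated from $X_2^n$ and independent randomness. The bound on $R_2$ is symmetric.

*Analysis of Leakage Rate*: Fano's inequality and the chain rule give
$$I(S^n;M_1,M_2|Y^n)\ge nI(S;F|Y)+I(S^n;M_1|F^n,Y^n)-n\delta'.$$
The middle term is nonnegative, and it also satisfies
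$$
\begin{aligned}
I(S^n;M_1|F^n,Y^n)&\overset{(a)}=I(X_1^n;M_1|F^n,Y^n)-I(X_1^n;M_1|F^n,S^n,Y^n)\\
&\overset{(b)}\ge I(X_1^n;M_1)-nH(X_1|F,S,Y)\\
&\overset{(c)}\ge nH(F|Y)-nH(X_1|F,S,Y)-n\delta',
\end{aligned}
$$
where (a) follows from the Markov chain $M_1-X_1^n-(F^n,S^n,Y^n)$, (b) holds because $(X_1^n,M_1)$ is independent of $(F^n,Y^n)$, and (c) follows from (13). Letting $n\to\infty$ and $\delta\downarrow0$ completes the proof. ∎
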